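# A note on the exact feasible set of set-semidefinite relaxations of nonconvex quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Ahmed and Still (J Glob Optim 57:1139–1146, 2013) bounded the feasible set of the set-semidefinite relaxation of a quadratic program over a closed cone $K$ from inside, by evaluating aggregated constraints at one point. We average these constraints over $k$ points of $K$. For programs with $m$ constraints, under a regularity condition that cannot simply be dropped, the bound becomes an identity once $k\ge\min\{\kappa(K),m+1\}$. Here $\kappa(K)$ is an invariant of the cone, and the threshold is optimal for every $K$ and $m$. We show that $\kappa(K)=1$ only for subspaces and their closed halves, that $\kappa(K)=2$ characterizes the Lorentz cones among convex cones up to lineality, and that $\kappa(\mathbb R^n_+)=n$. For smaller $k$ we give two outer bounds, one for convex cones and one for constraints without linear terms. Their constants are optimal in the copositive case.

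**Keywords** Quadratic programs · Copositive and set-semidefinite relaxations · Convex envelopes · Lorentz cone

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26

## 1 Introduction

A quadratic constraint on $x$ becomes linear if $xx^T$ is replaced by a matrix variable. Restricting that variable to a suitable convex cone gives the semidefinite (SDP) relaxation of a quadratic program or, if $x$ lies in a cone $K$, the $K$-semidefinite (K-SD) relaxation. We ask which points $x$ remain feasible. For the SDP relaxation they are, under a regularity condition, the points satisfying all convex quadratic inequalities obtained by nonnegative aggregation of the constraints [7, 9]. Ahmed and Still [1] extended one half of this identity to K-SD relaxations, and showed by an example that the other half fails. In this note we determine, for every closed cone, what is needed to restore it.

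We replace the value of an aggregated constraint at $x$ by its least average over $k$ points of $K$ with mean $x$. The bound of [1] is the case $k=1$. Our main result gives the smallest $k$ for which the bound is exact for all regular programs with $m$ constraints over a given cone. We then find all closed cones for which one point always suffices, and all closed convex cones for which two points always suffice. Finally, we prove outer bounds for smaller $k$, for convex $K$ and for constraints without linear terms. These results are geometric, and we make no claim about efficient computation.

For large $k$ the least average is the convex envelope on $K$. The link between envelopes, Lagrangian duality and copositive relaxations is well known [2, 3, 10, 17], as is the fact that extreme measures under $m$ moment constraints have at most $m+1$ atoms [16]. We use both ideas. That two points suffice for a Lorentz cone is close to the matrix decompositions of [14]; see also [11]. The new parts are, to our knowledge, the optimal threshold for each cone, the converse for Lorentz cones, and the outer bounds. Conditions under which a relaxation gives the convex hull of the original feasible set are a different question, studied for example in [5, 6, 15].

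## 2 Notation and known results

Let $\mathcal S_n$ be the space of symmetric $n\times n$ matrices with the trace inner product $\bullet$, and let $e$ be the all-ones vector. Throughout, $K\subset\mathbb R^n$ is a nonempty closed cone. It is convex only when we say so. Put

$$\mathcal C_n(K)=\{C\in\mathcal S_n\mid z^TCz\ge0\ \ \forall z\in K\},\qquad \mathcal C_n^*(K)=\Big\{\sum_l z_lz_l^T\ \Big|\ z_l\in K\Big\}.$$

We abbreviate $\hat K=\mathbb R_+\times K$ and $\mathcal C^*=\mathcal C^*_{n+1}(\hat K)$. The convex cones $\mathcal C_n^*(K)$ and $\mathcal C^*$ are closed, being generated by compact sets of matrices of trace one. A quadratic function $q(x)=\gamma+2c^Tx+x^TCx$ is identified with its matrix $Q$, where

$$Q=\begin{pmatrix}\gamma&c^T\\c&C\end{pmatrix},\qquad Y(x,X)=\begin{pmatrix}1&x^T\\x&X\end{pmatrix},\qquad \hat x=\begin{pmatrix}1\\x\end{pmatrix}.$$

For $S=\{q_1,\dots,q_m\}$, $m\ge1$, the feasible set of the quadratic program and the projected feasible set of its K-SD relaxation are

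$$\mathcal F^{QP}(S)=\{x\in K\mid q(x)\le0\ \ \forall q\in S\},$$

$$\mathcal F^{\text{K-SD}}(S)=\{x\mid \exists X:\ Y(x,X)\in\mathcal C^*,\ \ Q_j\bullet Y(x,X)\le0\ \ \forall j\}.$$

The choices $K=\mathbb R^n$ and $K=\mathbb R^n_+$ give the SDP and the copositive relaxation. The relevant aggregated constraints form the set

$$\mathcal A(S)=\{q\in\operatorname{cone}(S)\mid C\in\mathcal C_n(K)\},$$

which always contains $q=0$. We use two regularity conditions.

**(A)** Some $q\in\operatorname{cone}(S)$ satisfies $z^TCz>0$ for all $z\in K\setminus\{0\}$.

**(B)** Some $Y(x,X)\in\mathcal C^*$ satisfies $Q_j\bullet Y(x,X)<0$ for all $j$.

Under (A), the known comparisons read as follows.

**Theorem 1** ([7, 9]) *If $K=\mathbb R^n$ and (A) holds, then $\mathcal F^{QP}(\mathcal A(S))=\mathcal F^{\text{K-SD}}(S)$.*

**Theorem 2** ([1, Theorem 2]) *If (A) holds, then*

$$\operatorname{conv}\mathcal F^{QP}(S)\subset\operatorname{conv}\mathcal F^{QP}(\mathcal A(S))\subset\mathcal F^{\text{K-SD}}(S).$$

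*Remark 1* In [1] these statements appear without a regularity condition. The proof there uses $(K_1\cap K_2)^*=K_1^*+K_2^*$, which in general requires a closure, and some condition is indeed needed. Take $K=\mathbb R^3_+$ or $K=\mathbb R^3$, with $q_1=x_1^2$ and $q_2=x_3-x_1x_2$. Then $\mathcal A(S)=\operatorname{cone}\{q_1\}$, so $(0,0,1)\in\mathcal F^{QP}(\mathcal A(S))$. In the relaxation, however, $X_{11}=0$ forces $X_{12}=0$ and hence $x_3\le0$.

To cover irregular programs as well, we introduce the convex set

$$\widetilde{\mathcal F}(S)=\bigcap_{\varepsilon>0}\mathcal F^{\text{K-SD}}(\{q_1-\varepsilon,\dots,q_m-\varepsilon\})\ \supset\ \mathcal F^{\text{K-SD}}(S).$$

**Lemma 1** *Under (A), $\widetilde{\mathcal F}(S)=\mathcal F^{\text{K-SD}}(S)$. Under (B), $\widetilde{\mathcal F}(S)\subset\operatorname{cl}\mathcal F^{\text{K-SD}}(S)$.*

*Proof* Let $x\in\widetilde{\mathcal F}(S)$, and choose $Y^\varepsilon=Y(x,X^\varepsilon)\in\mathcal C^*$ with $Q_j\bullet Y^\varepsilon\le\varepsilon$ for all $j$. For the function in (A) there is $\delta>0$ with $C\bullet X\ge\delta\operatorname{tr}X$ on $\mathcal C_n^*(K)$. Thus $X^\varepsilon$ stays bounded as $\varepsilon\to0$, and any limit point is feasible. Under (B), take $Y^0=Y(x^0,X^0)\in\mathcal C^*$ with $Q_j\bullet Y^0\le-\delta<0$ for all $j$. Then $(\delta Y^\varepsilon+\varepsilon Y^0)/(\delta+\varepsilon)$ is feasible, and its $x$-part tends to $x$. □

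## 3 K-SD relaxation

A *$k$-point measure with mean $x$* consists of points $z_1,\dots,z_k\in K$ and weights $p_i\ge0$ with $\sum p_i=1$ and $\sum p_iz_i=x$. We write $\mathbb E f=\sum p_if(z_i)$. The moment matrix $Y=\sum p_i\hat z_i\hat z_i^T$ lies in $\mathcal C^*$, and $Q\bullet Y=\mathbb Eq$. With $\inf\emptyset=+\infty$, define

$$q^{[k]}(x)=\inf\{\mathbb Eq\mid k\text{-point measures with mean }x\},$$

$$\mathcal F_k(S)=\{x\mid q^{[k]}(x)\le0\ \ \forall q\in\mathcal A(S)\}.$$

These sets increase with $k$, and $\mathcal F_1(S)=\mathcal F^{QP}(\mathcal A(S))$ is the set in Theorem 2.

The number of points needed is governed by the following notion. Call an affinely independent set $Z=\{z_1,\dots,z_r\}\subset K$ *rigid* if, in every decomposition

$$Y_Z:=\sum_{i=1}^r\hat z_i\hat z_i^T=\sum_lv_lv_l^T,\qquad v_l\in\hat K,$$

each $v_l$ is a multiple of some $\hat z_i$. Let $\kappa(K)$ be the largest size of a rigid set. Related configurations are used in [4] to construct matrices of high cp-rank.

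Each $v_l$ lies in the range of the matrix being decomposed. It follows that singletons are rigid and that nonempty subsets of rigid sets are rigid.

For $K=\mathbb R^n$, the Schur complement lemma says that $Y(x,X)\in\mathcal C^*$ if and only if $X-xx^T\in\mathcal C^*_n(K)$. For general $K$ and $x\in K$, only the "if" part survives [1, Lemma 1]. The next lemma is an equivalence for all cones.

**Lemma 2** *We have $Y(x,X)\in\mathcal C^*$ if and only if $X=X'+H$, where $H\in\mathcal C_n^*(K)$ and $X'$ is a convex combination of matrices $\mathbb E\,zz^T$ of measures with mean $x$ and rigid support.*

*Proof* Sufficiency is clear. For necessity, let $M(x)=\{X\mid Y(x,X)\in\mathcal C^*\}$. This closed convex set consists of positive semidefinite matrices, so it contains no line. It is therefore the sum of its recession cone and the convex hull of its extreme points [13, Theorem 18.5]. A recession direction $H$ satisfies $\left(\begin{smallmatrix}0&0\\0&H\end{smallmatrix}\right)\in\mathcal C^*$, so $H\in\mathcal C_n^*(K)$.

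Let $X$ be an extreme point and $Y=Y(x,X)$. Say that $v\in\hat K$ *occurs* in $Y$ if $Y-\varepsilon vv^T\in\mathcal C^*$ for some $\varepsilon>0$. Let $W$ be the span of the matrices $vv^T$ with $v$ occurring in $Y$. For $\Delta\in W$ we have $Y\pm\varepsilon\Delta\in\mathcal C^*$ for small $\varepsilon$. Since $X$ is extreme,

$$\Delta\in W\text{ has zero first column}\quad\Longrightarrow\quad\Delta=0.\tag{1}$$

By Carathéodory's theorem, $Y=\sum_{i=1}^rv_iv_i^T$ with $v_i\in\hat K$ and linearly independent summands. By (1), the first columns of these summands are linearly independent too. Hence $v_i=\sqrt{p_i}\,\hat z_i$ with $p_i>0$, the set $Z=\{z_1,\dots,z_r\}\subset K$ is affinely independent, and $Y$ is the moment matrix of a measure on $Z$ with mean $x$.

Let $v$ appear in a decomposition of $Y_Z$. Then $v$ occurs in $Y$, because $Y-(\min_ip_i)Y_Z\in\mathcal C^*$. Moreover $v\in\operatorname{span}\{\hat z_i\}$, so the first column of $vv^T$ equals $\sum s_i\hat z_i$ for some real numbers $s_i$. Now (1) gives $vv^T=\sum s_i\hat z_i\hat z_i^T$. Comparing ranks, at most one $s_i$ is nonzero. Thus $Z$ is rigid. □

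Before the main theorem we look at the matrix of [1, Example 1]. Let $K=\mathbb R^2_+$ and $C=\left(\begin{smallmatrix}1/2&1\\1&1/2\end{smallmatrix}\right)$. On $K$ we have $z^TCz\ge\frac12(z_1+z_2)^2$, with equality on the axes. Every $x\in K$ is an average of two points on the axes with the same coordinate sum as $x$. By Jensen's inequality,

$$q^{[k]}(x)=\gamma+2c^Tx+\tfrac12(x_1+x_2)^2\qquad(x\in K,\ k\ge2).$$

The next theorem shows that $\mathcal F^{\text{K-SD}}(\{q\})$ is exactly the part of $K$ where this function is nonpositive, for any $c$ and $\gamma$.

**Theorem 3** *Let $K$ be a closed cone, let $m\ge1$, and put $\kappa=\kappa(K)$ and $k_0=\min\{\kappa,m+1\}$.*

*(a) For every system $S$ of at most $m$ constraints,*

$$\operatorname{conv}\mathcal F^{QP}(S)\subset\operatorname{conv}\mathcal F_1(S)\subset\dots\subset\operatorname{conv}\mathcal F_\kappa(S)=\mathcal F_\kappa(S)=\widetilde{\mathcal F}(S),$$

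*and $\mathcal F^{\text{K-SD}}(S)\subset\operatorname{conv}\mathcal F_{k_0}(S)$. In particular, under (A),*

$$\mathcal F^{\text{K-SD}}(S)=\operatorname{conv}\mathcal F_{k_0}(S)=\mathcal F_\kappa(S).$$

*Under (B), these three sets have the same closure.*

*(b) For every $1\le k<k_0$ there is a system $S$ of at most $m$ constraints, satisfying (A) and (B), such that*

$$\mathcal F^{\text{K-SD}}(S)\not\subset\operatorname{cl}\operatorname{conv}\mathcal F_k(S).$$

*Proof* (a) We first show that $\mathcal F_k(S)\subset\widetilde{\mathcal F}(S)$ for all $k$. Let $x\in\mathcal F_k(S)$. Since $0\in\mathcal A(S)$, the set $M(x)$ is nonempty. Suppose $x\notin\widetilde{\mathcal F}(S)$. Then, for some $\varepsilon>0$, the convex set $\{(Q_j\bullet Y(x,X))_j\mid X\in M(x)\}$ misses $\{y\mid y\le\varepsilon e\}$. Separation gives $\lambda\ge0$ with $e^T\lambda=1$ such that $Q=\sum\lambda_jQ_j$ satisfies

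$$Q\bullet Y(x,X)\ge\varepsilon\qquad\forall X\in M(x).$$

As $M(x)+\mathcal C^*_n(K)\subset M(x)$, this forces $C\in\mathcal C_n(K)$. So $q\in\mathcal A(S)$ and $q^{[k]}(x)\ge\varepsilon$, a contradiction.

Conversely, let $x\in\widetilde{\mathcal F}(S)$ and $q=\sum\lambda_jq_j\in\mathcal A(S)$ with $\lambda\ge0$. For each $\varepsilon>0$ there is $X\in M(x)$ with $Q\bullet Y(x,X)\le\varepsilon e^T\lambda$. Lemma 2 and $C\bullet H\ge0$ give $Q\bullet Y(x,X)\ge q^{[\kappa]}(x)$. Hence $x\in\mathcal F_\kappa(S)$. Since $\widetilde{\mathcal F}(S)$ is convex, the chain of inclusions follows.

It remains to show $\mathcal F^{\text{K-SD}}(S)\subset\operatorname{conv}\mathcal F_{m+1}(S)$. Write a feasible matrix as $Y(x,X)=\sum_lv_lv_l^T$ with $v_l=(\alpha_l,u_l)\in\hat K$. Consider

$$P=\Big\{w\ge0\ \Big|\ \sum_lw_l\alpha_l^2=1,\ \ \sum_lw_l\,v_l^TQ_jv_l\le0\ \ \forall j\Big\},\qquad x(w)=\sum_lw_l\alpha_lu_l.$$

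Then $e\in P$ and $x(e)=x$. A recession direction of $P$ vanishes wherever $\alpha_l>0$, so it does not change $x(w)$. Thus $x$ is a convex combination of points $x(w)$ with $w$ a vertex of $P$.

A vertex has at most $m+1$ nonzero entries. The points $u_l/\alpha_l$ with weights $w_l\alpha_l^2$, taken over $\alpha_l>0$, then form an $(m+1)$-point measure with mean $x(w)$. For $q\in\mathcal A(S)$ the terms with $\alpha_l=0$ are nonnegative, so $\mathbb Eq\le\sum_lw_lv_l^TQv_l\le0$. Therefore $x(w)\in\mathcal F_{m+1}(S)$. The statements under (A) and (B) now follow from Lemma 1.

(b) Put $r=k+1$. As $r\le\kappa$, there is a rigid set $Z=\{z_1,\dots,z_r\}$. Let $\bar x$ be its barycentre. Choose affine functions $\beta_1,\dots,\beta_r$ on $\mathbb R^n$ with $\beta_i(z_j)=\delta_{ij}$, and let $\Lambda$ be a common Lipschitz constant.

For $\eta>0$, Lemma 4 in the Appendix, applied with $\varepsilon=\eta^2$ and divided by $\eta$, gives a quadratic function $f$ with

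$$f\ge\eta^{-1}\operatorname{dist}(\cdot,Z)^2\ \text{ on }K,\qquad f\le\eta\ \text{ on }Z.$$

Its quadratic part is positive on $K\setminus\{0\}$. Let $S$ consist of the $k\le m$ functions

$$q_j=f+\beta_j-\frac1r-2\eta,\qquad j=1,\dots,k.$$

They belong to $\mathcal A(S)$, and (A) holds. The uniform measure on $Z$ has $\mathbb Eq_j\le-\eta$. So (B) holds and $\bar x\in\mathcal F^{\text{K-SD}}(S)$.

Let $x\in\mathcal F_k(S)$. For each $j\le k$ there is a $k$-point measure with mean $x$ and $\mathbb Eq_j\le\eta$, that is,

$$\mathbb Ef+\beta_j(x)\le\frac1r+3\eta.\tag{2}$$

In the measure for $j=1$, move each point to a nearest point of $Z$. The new mean $x'$ is a convex combination of at most $k$ points of $Z$. Put $\delta=\|x-x'\|$. Since $\beta_1(x)\ge-\Lambda\delta$, we get from (2)

$$\delta^2\le\mathbb E\operatorname{dist}(\cdot,Z)^2\le\eta\,\mathbb Ef\le\eta\Big(\frac1r+3\eta+\Lambda\delta\Big).$$

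Hence $\delta=o(1)$ as $\eta\to0$, uniformly in $x$. As $f\ge0$ on $K$, (2) also gives $\beta_j(x')\le1/r+o(1)$ for all $j\le k$.

The numbers $\beta_1(x'),\dots,\beta_r(x')$ sum to one, and one of them is zero. For small $\eta$ it is not the last, since the others sum to at most $k/r+o(1)<1$. Therefore

$$\beta_r(x')\ge1-\frac{k-1}r-o(1)=\frac2r-o(1).$$

For small $\eta$ we conclude that $\beta_r\ge3/(2r)$ on $\mathcal F_k(S)$, whereas $\beta_r(\bar x)=1/r$. □

## 4 Special cones

We now compute $\kappa(K)$. Write $\dim K$ for the dimension of the span of $K$, and let

$$\mathbb L^d=\{\xi\in\mathbb R^d\mid\xi_1\ge\|(\xi_2,\dots,\xi_d)\|\}$$

be the Lorentz cone. A closed convex cone splits as $K=L+K_0$, where $L=K\cap(-K)$ and $K_0=K\cap L^\perp$ is pointed. If $K_0\ne\{0\}$, it has a compact base, which is the intersection of $K$ with an affine subspace.

Let $B$ be a compact convex set. Call an affinely independent set $Z\subset B$ *determinate in $B$* if the following holds: every finitely supported probability measure on $B$ that has the same moments of order at most two as the uniform measure on $Z$ is supported on $Z$.

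**Lemma 3** *Let $K$ be convex, and let $E$ be an affine subspace with $B=K\cap E$ compact. Then every set that is determinate in $B$ is rigid.*

*Proof* Each vector $(\alpha,u)$ in a decomposition of $Y_Z$ lies in $\operatorname{span}\{\hat z_i\}$. If $\alpha=0$, then $z_1+\mathbb R_+u\subset B$, so $u=0$. If $\alpha>0$, then $u/\alpha\in B$. Thus the decomposition, divided by $|Z|$, is a measure on $B$ with the same moments as the uniform measure on $Z$. □

We shall also use the identity

$$\hat z_1\hat z_1^T+\hat z_2\hat z_2^T=\tfrac12(\hat z_1+\hat z_2)(\hat z_1+\hat z_2)^T+\tfrac12(\hat z_2-\hat z_1)(\hat z_2-\hat z_1)^T.\tag{3}$$

It shows that a pair $\{z_1,z_2\}$ is not rigid if both $z_1+z_2$ and $z_2-z_1$ lie in $K$.

**Theorem 4** *Let $K$ be a closed cone.*

*(a) We have $\kappa(K)\le\max\{1,\dim K\}$, with equality for pointed convex polyhedral cones. In particular, $\kappa(\mathbb R^n_+)=n$.*

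*(b) We have $\kappa(K)=1$ if and only if $K$ is a linear subspace or a closed half-space of a linear subspace.*

*(c) If $K$ is convex, then $\kappa(K)=2$ if and only if $K_0$ is linearly isomorphic to $\mathbb L^d$ for some $d\ge2$.*

*Proof* (a) Let $Z$ be rigid with $r\ge2$ points, and suppose that these points are linearly dependent. By affine independence there is $a\in\mathbb R^r$ with $\sum a_iz_i=0$ and $\sum a_i=1$. For $V=(\hat z_1,\dots,\hat z_r)$ this says $Va=\hat0=(1,0)$.

For small $s>0$, the columns $(1-sa_i,z_i)$ of $V'=V(I-saa^T)$ lie in $\hat K$, and

$$Y_Z=V'V'^T+(2s-s^2\|a\|^2)\,\hat0\,\hat0^T.$$

Rigidity gives $0\in Z$. But by (3) no pair $\{0,z\}$ is rigid. So $Z$ is linearly independent, and the bound follows.

For the equality, by Lemma 3 it suffices to find a determinate set of $t+1$ points in every polytope $B$ of dimension $t$. This is trivial for $t=0$. Otherwise take a facet $B'$, a determinate set $Z'$ of $t$ points in $B'$, and a vertex $v\notin B'$. Choose affine functions $\ell,\ell'\ge0$ on $B$ that vanish there exactly on $B'$ and at $v$, respectively.

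A measure with the moments of the uniform measure on $Z'\cup\{v\}$ has $\mathbb E(\ell\ell')=0$, so it is supported on $B'\cup\{v\}$. The value of $\mathbb E\ell$ fixes the mass at $v$ to be $1/(t+1)$. The rest, after normalization, has the moments of the uniform measure on $Z'$, and so is supported on $Z'$.

(b) In a subspace or a half-space of a subspace, any two points can be ordered so that $z_2-z_1\in K$. By (3) there is no rigid pair.

Conversely, let $\kappa(K)=1$. For $x\in\operatorname{conv}K$ the set $M(x)$ is nonempty, and Lemma 2 gives a one-point measure with mean $x$. So $K$ is convex. If $\dim K_0\ge2$, some line meets a base of $K_0$ in a segment of positive length. The endpoints are determinate in this segment, hence rigid by Lemma 3. Thus $\dim K_0\le1$, as claimed.

(c) Suppose first that $K=\xi^{-1}(\mathbb L^d)$ for a surjective linear map $\xi:\operatorname{span}K\to\mathbb R^d$, $d\ge2$. By (b), $\kappa(K)\ge2$. Assume that $\{z_1,z_2,z_3\}$ is rigid, and put

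$$G_{ij}=\xi(z_i)^T\operatorname{diag}(1,-1,\dots,-1)\,\xi(z_j).$$

If $G_{11}>0$, then $\hat z_1$ lies in the relative interior of $\hat K$. For small $\theta>0$, the vectors $\cos\theta\,\hat z_1-\sin\theta\,\hat z_2$ and $\sin\theta\,\hat z_1+\cos\theta\,\hat z_2$ then lie in $\hat K$ and decompose $\hat z_1\hat z_1^T+\hat z_2\hat z_2^T$. This contradicts rigidity. Hence $G$ has zero diagonal.

By (3), no difference $z_j-z_i$ with $i\ne j$ lies in $K$. So none of the boundary vectors $\xi(z_i)$ of $\mathbb L^d$ is a nonnegative multiple of another. It follows that $\xi_1(z_i)>0$ and that $G_{ij}>0$ for $i\ne j$.

Consider the map $O\mapsto\operatorname{diag}(O^TGO)$ from the three-dimensional group $SO(3)$ to the plane $\{y\in\mathbb R^3\mid e^Ty=0\}$. Its derivative at $I$ is surjective, because rotations in the coordinates $(1,2)$ and $(1,3)$ give nonzero multiples of $(1,-1,0)$ and $(1,0,-1)$. By the implicit function theorem, there are matrices $O\ne I$ arbitrarily near $I$ with $\operatorname{diag}(O^TGO)=0$.

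For such $O$, the columns of $(\hat z_1,\hat z_2,\hat z_3)O$ lie in $\hat K$ and decompose $Y_Z$. Rigidity forces each column of $O$ to have a single nonzero entry, so $O=I$. This contradiction proves $\kappa(K)=2$.

Conversely, let $\kappa(K)=2$ and $d=\dim K_0$. By (b), $d\ge2$. If $d=2$, then $K_0$ is isomorphic to $\mathbb L^2$. So let $d\ge3$, and let $B$ be a base of $K_0$. Choose affine coordinates in which the ellipsoid of least volume containing $B$ is the unit ball of $\mathbb R^{d-1}$. By John's theorem [8], the set $T$ of points of $B$ on the unit sphere affinely spans $\mathbb R^{d-1}$.

We claim that every circle through three points of $T$ lies in $T$. Otherwise, such a circle contains an open arc that misses $T$ and has distinct endpoints $a,b\in T$. It also contains a third point $c\in T$. Let $\Pi$ be the plane of the circle, and let $\ell$ be an affine function on $\Pi$ with $\ell(a)=\ell(b)=0<\ell(c)$. Then $\ell\ge0$ on $T\cap\Pi$.

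Take a measure on $B$ with the moments of the uniform measure on $\{a,b,c\}$. Since $\mathbb E\operatorname{dist}(z,\Pi)^2=0$ and $\mathbb E(1-\|z\|^2)=0$, it is supported on $T\cap\Pi$. On this set the quadratic function $\ell(z)(1-c^Tz)$ is nonnegative and vanishes only at $a,b,c$. Its expectation is zero, so the measure is supported on $\{a,b,c\}$. By Lemma 3 this triple is rigid, which is impossible. The claim follows.

Now project stereographically from a point of $T$. By the claim, the image of the rest of $T$ contains the line through any two of its points, so it is an affine subspace of $\mathbb R^{d-2}$. It is not a proper subspace, since $T$ lies in no hyperplane. Hence $T$ is the whole sphere, $B$ is a ball, and $K_0$ is isomorphic to $\mathbb L^d$. □

Theorems 3 and 4 settle when Theorem 2 is sharp.

**Corollary 1** *If $K$ is a subspace or a closed half-space of a subspace, the second inclusion of Theorem 2 is an equality for all $S$ satisfying (A). For every other closed cone it is strict for some single constraint satisfying (A) and (B).*

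*Example 1* For the cone $K$ of positive semidefinite $p\times p$ matrices,

$$\binom p2+1\le\kappa(K)\le\binom{p+1}2.$$

The upper bound is Theorem 4(a). For the lower bound, index rows and columns by $0,\dots,p-1$ and let $B=\{U\in K\mid\operatorname{tr}U=1\}$. Let $Z$ consist of the matrices $ww^T/\|w\|^2$, where $w=(1,v)$ and $v\in\{0,1\}^{p-1}$ has at most two ones. These $\binom p2+1$ matrices are linearly independent. Consider the quadratic functions

$$1-U\bullet U,\qquad\sum_{i>0}(U_{ii}-U_{0i})^2,\qquad\sum_{0<i<j<l}U_{0i}U_{jl}.$$

Each is nonnegative on the common zeros in $B$ of the preceding ones, and the common zeros of all three form $Z$. So $Z$ is determinate in $B$.

## 5 Outer bounds

Below the threshold, $\operatorname{conv}\mathcal F_k(S)$ can be smaller than the relaxation. The last theorem limits the difference. For $k=1$, its second part reverses the second inclusion of Theorem 2 up to closure and a factor $\sqrt m$.

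**Theorem 5** *(a) Let $K$ be a closed convex cone and $2\le k\le\kappa=\kappa(K)$. Then, for every $S$,*

$$\mathcal F^{\text{K-SD}}(S)\subset\Big\{x\in K\ \Big|\ q^{[k]}(x)\le\frac{\kappa-k}{\kappa-1}\,q(x)\ \ \forall q\in\mathcal A(S)\Big\}.$$

*For $K=\mathbb R^n_+$ the constant cannot be lowered, even for one constraint.*

*(b) Let $K$ be a closed cone, let $S$ consist of $m$ constraints without linear terms, and let $1\le k\le m$. Then*

$$\mathcal F^{\text{K-SD}}(S)\subset\sqrt{m/k}\ \operatorname{cl}\operatorname{conv}\mathcal F_k(S).$$

*For $K=\mathbb R^m_+$ the constant cannot be lowered.*

*Proof* (a) Fix $q\in\mathcal A(S)$ and $x\in K$. All values $q^{[l]}(x)$ are finite, as they lie between $\gamma+2c^Tx$ and $q(x)$. Take an $l$-point measure with mean $x$, where $l\ge3$. By repeating points we may assume that all weights are positive. With $d_{ij}=(z_i-z_j)^TC(z_i-z_j)$ we have

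$$D:=\mathbb Eq-q(x)=\sum_{i<j}p_ip_jd_{ij}.$$

Merge $z_i$ and $z_j$ into their weighted mean, which lies in $K$ by convexity. This gives an $(l-1)$-point measure with mean $x$, and $D$ becomes $D-p_ip_jd_{ij}/(p_i+p_j)$.

We average over the pairs with the weights $(p_i+p_j)/(l-1)$, which sum to one. This is the merging rule of the additive coalescent [12]. The average is $\frac{l-2}{l-1}D$, and some pair does at least as well. Hence

$$q^{[l-1]}(x)-q(x)\le\frac{l-2}{l-1}\big(q^{[l]}(x)-q(x)\big).$$

Applying this for $l=k+1,\dots,\kappa$ gives

$$q^{[k]}(x)-q(x)\le\frac{k-1}{\kappa-1}\big(q^{[\kappa]}(x)-q(x)\big).$$

On $\mathcal F^{\text{K-SD}}(S)$ we have $q^{[\kappa]}\le0$ by Theorem 3, and the inclusion follows.

For optimality let $K=\mathbb R^n_+$, $\delta>0$, $N=(1+1/\delta)^2$, and

$$q(z)=N(e^Tz-1)^2+(e^Tz)^2-\|z\|^2.$$

This function vanishes at the coordinate unit vectors. So $\bar x=e/n$ lies in $\mathcal F^{\text{K-SD}}(\{q\})$, while $q(\bar x)=1-1/n$.

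Consider a $k$-point measure with mean $\bar x$, and put $s_i=e^Tz_i$. If $s_i\le1+\delta$, then $p_iz_i\le e/n$ gives $p_i\|z_i\|^2\le(1+\delta)/n$. Otherwise $p_i\|z_i\|^2\le p_is_i^2\le Np_i(s_i-1)^2$. Since $\sum p_is_i^2\ge1$, we obtain $\mathbb Eq\ge1-k(1+\delta)/n$. Thus

$$\frac{q^{[k]}(\bar x)}{q(\bar x)}\ge\frac{n-k(1+\delta)}{n-1},$$

and we let $\delta\to0$.

(b) Let $Y(x,X)=\sum_lv_lv_l^T$ be feasible, with $v_l=(\alpha_l,u_l)\in\hat K$. Every $q\in\mathcal A(S)$ has $\gamma\le-C\bullet X\le0$, so $0\in\mathcal F_1(S)$. By separation, it suffices to prove that

$$\sup\{h^Ty\mid y\in\mathcal F_k(S)\}\ge\sqrt{k/m}\;h^Tx$$

for each $h$ with $h^Tx>0$. Put $a_l=\max\{h^Tu_l,0\}$. Since $\sum\alpha_l^2=1$, the Cauchy–Schwarz inequality gives $(h^Tx)^2\le\sum a_l^2$. Consider the linear program

$$\max\ \sum_lw_la_l^2\quad\text{s.t.}\quad\sum_lw_l\,u_l^TC_ju_l\le-\gamma_j\ \ \forall j,\quad w\ge0,$$

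for which $w=e$ is feasible.

If it is unbounded, take a recession direction $w$ and an index $l$ with $w_la_l>0$. Then $u_l^TCu_l=0$ for all $q\in\mathcal A(S)$. The ray through $u_l$ lies in $\mathcal F_1(S)$, and the supremum is infinite.

Otherwise there is an optimal vertex $w$, which has at most $m$ nonzero entries. Let $I$ index the $k$ largest positive terms $w_la_l^2$, or all positive terms if there are fewer. Then

$$\sigma^2:=\sum_{l\in I}w_la_l^2\ge\frac km(h^Tx)^2.$$

Give the point $\sigma u_l/a_l$ the weight $w_la_l^2/\sigma^2$, for $l\in I$. For $q\in\mathcal A(S)$ this measure has $\mathbb Eq=\gamma+\sum_{l\in I}w_lu_l^TCu_l\le0$. Its mean $y$ therefore lies in $\mathcal F_k(S)$, and $h^Ty=\sigma$.

For optimality let $K=\mathbb R^m_+$, $N\ge1$, $g(z)=(e^Tz)^2-\|z\|^2$, and

$$q_j(z)=z_j^2+Ng(z)-1,\qquad j=1,\dots,m.$$

The uniform measure on $\sqrt m$ times the coordinate unit vectors shows that $\bar x=e/\sqrt m$ lies in $\mathcal F^{\text{K-SD}}(S)$. Note that $e^T\bar x=\sqrt m$.

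Let $x\in\mathcal F_k(S)$. Some $k$-point measure with mean $x$ has $\mathbb Eq_1\le1$, and so $\mathbb Eg\le2/N$. Choose a set $I$ of $k$ indices that contains the position of a largest coordinate of each point of this measure. Since $g(z)\ge(e^Tz-\max_jz_j)^2$ on $K$, we get $\sum_{j\notin I}x_j\le\sqrt{2/N}$.

On $K$, the function $\frac1k\sum_{j\in I}q_j\in\mathcal A(S)$ is at least $\frac1k(\sum_{j\in I}z_j)^2-1$. Jensen's inequality then gives $\sum_{j\in I}x_j\le\sqrt k$. Hence $e^Tx\le\sqrt k+\sqrt{2/N}$ on $\mathcal F_k(S)$, and we let $N\to\infty$. □

## Appendix

We supply the penalty function used in the proof of Theorem 3(b).

**Lemma 4** *Let $Z\subset K$ be rigid and $\varepsilon>0$. Then there is a quadratic function $f(z)=\gamma+2c^Tz+z^TCz$ with $f\le\varepsilon$ on $Z$ and*

$$f(z)\ge\operatorname{dist}(z,Z)^2,\qquad z^TCz\ge\|z\|^2\qquad\forall z\in K.$$

*Proof* The function $\varphi(\alpha,u)=\min_i\|u-\alpha z_i\|^2$ is continuous and homogeneous of degree two. Let $\Gamma\subset\mathcal S_{n+1}\times\mathbb R$ be the convex cone generated by $(0,-1)$ and the pairs $(vv^T,\varphi(v))$ with $v\in\hat K$, $\|v\|=1$. These generators form a compact set whose convex hull misses the origin, so $\Gamma$ is closed.

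By rigidity, $\varphi$ vanishes on every vector in a decomposition of $Y_Z$. Hence $(Y_Z,\varepsilon)\notin\Gamma$. Separation gives $Q\in\mathcal S_{n+1}$ and $\sigma\ge0$ with

$$v^TQv\ge\sigma\varphi(v)\quad\forall v\in\hat K,\qquad Q\bullet Y_Z<\sigma\varepsilon.$$

The first inequality implies $Q\bullet Y_Z\ge0$. So $\sigma>0$, and we may take $\sigma=1$.

Let $f$ be the quadratic function with matrix $Q$. The choices $v=(1,z)$ and $v=(0,z)$ give the two lower bounds. Finally, the values $f(z_i)$ are nonnegative and sum to $Q\bullet Y_Z<\varepsilon$. □
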